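# Approximation algorithms and lower bounds for controlled tabular adjustment of two-way tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled Tabular Adjustment (CTA) asks for the table closest to a given one in which each of $s$ sensitive cells has moved up or down by at least its protection level. Interior-point methods solve the problem once these directions are fixed. We study how well the directions can be chosen for two-way tables with arbitrary positive weights, equal upper and lower protection levels, and no bounds on the cells. We give a polynomial-time method, based on nowhere-zero flows, that comes within a factor $O(\log s)$ of the optimal $\ell_1$ distance and $O(\sqrt s)$ of the optimal $\ell_2$ distance.

For $\ell_2$ the exponent is optimal, since the factor $s^{1/2-\varepsilon}$ is NP-hard to achieve. For $\ell_1$ every constant factor is NP-hard, and the factor $(\log s)^c$ with $c<1/10$ is impossible unless NP has quasi-polynomial algorithms. The $\ell_1$ relaxation used in our analysis has gap $\Omega(\log s/\log\log s)$. Finally, feasible symmetric bounds on the deviations of the $n$ adjustable cells can be met in polynomial time up to a factor $O(n)$, whereas the factor $n^{1-\varepsilon}$ is NP-hard.

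**Keywords** Controlled Tabular Adjustment, Statistical Disclosure Limitation, Nowhere-Zero Flows, Approximation Algorithms, Hardness of Approximation

**AMS 2010 subject classifications** 90C11, 90C35, 68W25, 68Q17

## 1. Introduction

The subject of this paper is the Controlled Tabular Adjustment (CTA) problem in the following form: Given a two-way table with a set $E$ of $n$ adjustable cells, weights $w_e>0$, a set $S\subseteq E$ of $s$ sensitive cells and protection levels $p_e>0$, find deviations $x\in\mathbf R^E$ that solve

$$
\min\ \|x\|_q:=\Big(\sum_{e\in E}w_e|x_e|^q\Big)^{1/q}\qquad \text{s.t.}\qquad Ax=0,\qquad |x_e|\ge p_e\quad(e\in S).\tag{1}
$$

The equations $Ax=0$ preserve the row and column totals. The data are rational, and $q\ge1$ is a fixed integer, in applications $1$ or $2$. A vector is *safe* if it satisfies the last group of constraints. The optimal value is denoted by $\mathrm{OPT}_q$.

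CTA was introduced in [3, 6] as a way to publish a complete table without disclosing confidential entries. Each constraint $|x_e|\ge p_e$ contains a binary decision, namely whether the cell moves up or down. When these directions are fixed, a *continuous* CTA problem remains. For $q=1,2$ it is a linear or convex quadratic problem, and hence a monotone linear complementarity problem. Lesaja, Oganian, Williams, Iacob and Iqbal [16] apply a kernel-based interior-point method (IPM) to continuous CTA. They note that fixing the directions in advance can reduce the utility of the table or destroy feasibility. This raises the question of how much utility must be lost when the directions are chosen in polynomial time.

Three lines of earlier work bear on this question. The first consists of exact methods and heuristics for choosing the directions [4, 6, 9]. To our knowledge, none of them combines polynomial running time with a bound on the loss.

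The second concerns the suppression of cells, where protection of a two-way table is expressed through graph connectivity [11, 14]. Partial suppression [8] replaces cells by intervals and leads to a linear program. In these models different sensitive cells may be protected by different alternative tables. In CTA one table must serve all of them.

The third, and the closest to our work, is the theory of nowhere-zero flows. When $q=1$, $S=E$ and all levels equal $1$, problem (1) on a general graph asks for a nowhere-zero flow of minimum cost. Chandrasekaran, Liu and Ravi [5] proved that this case is NP-hard and gave a $3$-approximation. Tables, however, have nonsensitive cells, and their protection levels can differ by orders of magnitude.

In this paper we allow any set of sensitive cells and any levels, and obtain the factors in Table 1. Unequal levels change the nature of the problem. For $\ell_1$ a constant factor is achievable when the levels lie within a bounded ratio of each other, but it is NP-hard in general. The $\ell_2$ model is exponentially harder to approximate than the $\ell_1$ model, although both continuous problems are easy.

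| Model | Achieved in polynomial time | NP-hard to achieve |
|---|---|---|
| $\ell_1$, no bounds | $O(\log s)$ | every constant |
| $\ell_2$, no bounds | $O(\sqrt s)$ | $s^{1/2-\varepsilon}$ |
| $\ell_q$ with $q\ge2$, no bounds | $O(n^{1-1/q})$ | $n^{1-1/q-\varepsilon}$ |
| Excess over feasible symmetric bounds | $O(n)$ | $n^{1-\varepsilon}$ |

Table 1. Factors for weighted two-way tables with equal upper and lower protection levels ($s\ge2$, any fixed $\varepsilon>0$).

For $\ell_1$ we also exclude the factor $(\log s)^c$ for $c<1/10$, unless NP has quasi-polynomial algorithms. We do not determine the best power of $\log s$. We do show that comparison with the relaxation used here cannot improve our bound by more than a factor $O(\log\log s)$.

Section 2 presents the algorithm, and Section 3 analyzes it. Section 4 introduces two network constructions and establishes their properties. They yield the lower bounds in Section 5. Section 6 contains concluding remarks.

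## 2. Flow-based CTA methods

Take a node for each row and each column, and an arc from row $i$ to column $j$ for each adjustable cell $(i,j)$. Then $Ax=0$ says that $x$ is a circulation, with negative values allowed. From now on we consider (1) on an arbitrary loopless directed multigraph with arc set $E$. The orientation only fixes signs, so cuts, cycles and bridges refer to the underlying undirected graph. We write $\delta(U)$ for the set of arcs with exactly one end in $U$, and $w(H)=\sum_{e\in H}w_e$. Absolute values and inequalities of vectors are componentwise.

**Definition 2.1**
A vector $u\ge0$ is an *envelope* if, for each $e\in S$, there is a circulation $x$ with $x_e=p_e$ and $|x|\le u$. The least value of $\|u\|_q$ over all envelopes is denoted by $\mathrm{REL}_q$.

This is a symmetric form of the interval model in [8]. If $x$ is a safe circulation, then $|x|$ is an envelope, so $\mathrm{REL}_q\le\mathrm{OPT}_q$. A circulation has zero net flow across each cut. Hence every envelope satisfies

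$$
u_e\ge p_e,\qquad u(\delta(U)\setminus\{e\})\ge p_e\qquad\text{for all } U \text{ and all } e\in S\cap\delta(U).\tag{2}
$$

We use two known results. The first is the case of Jain's theorem in which the ends of each arc of $R$ must be joined by two edge-disjoint paths.

**Theorem 2.2** (Jain [12])
Let $R\subseteq E'\subseteq E$. Suppose that some $z\in[0,1]^E$, vanishing outside $E'$, satisfies

$$
z(\delta(U))\ge2\qquad\text{whenever }\delta(U)\cap R\ne\emptyset.\tag{3}
$$

Then one can find in polynomial time a set $H\subseteq E'$ whose incidence vector satisfies (3), with $w(H)\le2w^Tz$ for every such $z$.

**Theorem 2.3** (Seymour [19], Younger [20])
Every bridgeless graph has an integer circulation $f$ with $1\le|f_e|\le5$ on all arcs, and one can be found in polynomial time.

The method sorts the sensitive cells by order of magnitude into the classes

$$
S_j=\{e\in S:\ 11^{j-1}<p_e\le11^j\},\qquad j\in\mathbf Z.
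$$

It places each class in a cheap bridgeless subgraph and uses a nowhere-zero flow on that subgraph as the $j$-th digit of the solution in base $11$. Treating requirement levels separately is familiar from network design [10]. Superposing flows with different multipliers is a standard device for nowhere-zero flows; see [5, Proposition 7].

The method is stated in Figure 1 and is called the Algorithm below. It accepts optional bounds $|x|\le b$, which it meets approximately. For problem (1) we take $b=\infty$.

---

**Flow-based algorithm for CTA**

**Input:** a graph with weights $w$, sensitive arcs $S$, levels $p$, and bounds $b\in(0,\infty]^E$.

**begin**

1. **for** each $j$ with $S_j\neq\emptyset$ **do**
   - apply Theorem 2.2 with $R=S_j$ and $E'=\{e:\ 22\,n\,b_e\ge11^j\}$;
   - add $S_j$ to the resulting set, delete all bridges, and call the result $H_j$;
   - find a circulation $f^j$ on $H_j$ by Theorem 2.3, and extend it by zero.
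2. Return $x:=2\sum_j11^jf^j$ and the directions $\operatorname{sign}(x_e)$, $e\in S$.

**end**

Figure 1. Flow-based algorithm for CTA.

---

The returned vector is feasible for the continuous CTA problem with the returned directions and no bounds. Solving that problem by an IPM can therefore only decrease the distance.

## 3. Analysis of the algorithm

Let $u\le b$ be any envelope. It is used only in the analysis. We first bound the weight of each $H_j$, then show that the digits do not cancel, and then sum over the classes. The last step replaces $n$ by $s$.

**Step 1:** *Construct a fractional solution of (3) for each class.*

Put

$$
z^j_e=\begin{cases}\min\{1,\ 22u_e/11^j\}&\text{if }22\,n\,u_e\ge11^j,\\[2pt] 0&\text{otherwise.}\end{cases}\tag{4}
$$

Since $u\le b$, this vector vanishes outside the set $E'$ used for class $j$. Let $e\in S_j\cap\delta(U)$. By (2) we have $u_e>11^j/11$, so $z^j_e=1$. In particular, $S_j\subseteq E'$.

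The other arcs of the cut have total $u$-value greater than $11^j/11$, again by (2). Those in the second case of (4) contribute less than $11^j/22$. The rest therefore contribute more than $11^j/22$, and their $z^j$-values sum to at least $1$. Hence $z^j$ satisfies (3).

**Step 2:** *Bound the weight of $H_j$.*

By Step 1, Theorem 2.2 applies. Every cut meeting $S_j$ contains at least two selected arcs, so no arc of $S_j$ is a bridge. Thus $H_j$ is bridgeless and contains $S_j$. Since $z^j=1$ on $S_j$,

$$
w(H_j)\le2w^Tz^j+w(S_j)\le3w^Tz^j.\tag{5}
$$

**Step 3:** *Show that the leading digit determines the size of $x_e$.*

If $e$ belongs to no $H_j$, then $x_e=0$. Otherwise let $j$ be the largest index with $e\in H_j$. The term $2\cdot11^jf^j_e$ has absolute value between $2\cdot11^j$ and $10\cdot11^j$. The lower terms have total absolute value at most $10\sum_{i<j}11^i=11^j$. Therefore

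$$
11^j\le|x_e|\le11^{j+1}.\tag{6}
$$

If $e\in S_i$, then $j\ge i$, and so $|x_e|\ge p_e$. Thus $x$ is safe. Moreover, $11^j\le22\,n\,b_e$, which gives $|x_e|\le242\,n\,b_e$.

**Step 4:** *Sum over the classes.*

From (5) and (6),

$$
\|x\|_q^q\le\sum_j11^{(j+1)q}\,w(H_j)\le3\cdot11^q\sum_ew_e\sum_j11^{jq}z^j_e,
$$

where $j$ ranges over the nonempty classes. Fix $e$ and put $t=22u_e$. By (4),

$$
\sum_j11^{jq}z_e^j\le\sum_{11^j\le t}11^{jq}+t\sum_{t<11^j\le nt}11^{j(q-1)}.
$$

The first sum on the right is at most $1.1\,t^q$. For $q=1$ the second sum has at most $1+\log_{11}n$ terms, each equal to $1$. For $q\ge2$ it is geometric and is at most $1.1\,(nt)^{q-1}$. The whole expression is thus at most $\kappa_q(n)\,t^q$, where

$$
\kappa_1(n)=3+\log_{11}n,\qquad\kappa_q(n)=3n^{q-1}\quad(q\ge2).
$$

For $q=1$ we also have $11^jz_e^j\le t$ for each class separately. There are at most $s$ nonempty classes, so the running time is polynomial. We have proved the following theorem.

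**Theorem 3.1**
If an envelope $u\le b$ exists, then the Algorithm returns in polynomial time a safe circulation $x$ with

$$
|x|\le242\,n\,b,\qquad\|x\|_q\le242\,\big(3\kappa_q(n)\big)^{1/q}\,\|u\|_q
$$

for every such $u$. For $q=1$, the factor $\kappa_1(n)$ may be replaced by the number of nonempty classes, which is at most $2+\log_{11}(p_{\max}/p_{\min})$.

In particular, the Algorithm finds feasible directions whenever (1) is feasible, and $\mathrm{OPT}_1=O(\log n)\,\mathrm{REL}_1$.

**Step 5:** *For $q=1,2$ and $b=\infty$, remove the dependence on the size of the table.*

Let $P$ be the set of ends of sensitive arcs, so $|P|\le2s$. For $\xi\in\mathbf R^S$, let $N(\xi)$ be the least norm of a circulation extending $\xi$, or $\infty$ if there is none. To extend $\xi$, the nonsensitive arcs must route a supply vector $\zeta$ that is determined by $\xi$ and supported on $P$. We replace these arcs by a small network on $P$.

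For $q=1$, join two nodes of $P$ whenever a path of nonsensitive arcs connects them, and give the new arc the weight of a shortest such path. A cheapest routing of $\zeta$ decomposes into paths between nodes of $P$, so $N$ is unchanged. The new instance has at most $s+\binom{2s}{2}=2s^2$ arcs.

For $q=2$, discard the components of the nonsensitive graph that miss $P$. Form the Laplacian of the rest with conductances $1/w_e$, and let $\Lambda$ be its Schur complement onto $P$. Then $\Lambda$ is again a weighted Laplacian [7]. The vector $\zeta$ can be routed exactly when it lies in the range of $\Lambda$. In that case the least value of $\sum_{e\notin S} w_ex_e^2$ is the electrical energy $\zeta^T\Lambda^+\zeta$.

By the theorem of Batson, Spielman and Srivastava [2], with their parameter $d=9$, one can compute in polynomial time a weighted graph on $P$ with at most $9(|P|-1)$ edges whose Laplacian satisfies $\Lambda\preceq\tilde\Lambda\preceq4\Lambda$. The two matrices have the same range, and $\tilde\Lambda^+\preceq\Lambda^+\preceq4\tilde\Lambda^+$. Use these edges as the nonsensitive arcs, with weights reciprocal to their conductances. The new instance has at most $19s$ arcs, and its function $\tilde N$ satisfies $\tilde N\le N\le2\tilde N$.

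In both cases we run the Algorithm on the small instance and keep its directions. Theorem 3.1 then gives our main upper bound.

**Theorem 3.2**
Suppose that (1) is feasible and $s\ge2$. The directions can be fixed in polynomial time so that the continuous CTA problem is feasible and has optimal value at most $O(\log s)\,\mathrm{OPT}_1$ when $q=1$, and at most $O(\sqrt s)\,\mathrm{OPT}_2$ when $q=2$.

**Remark 3.3**
Suppose that the upper and lower protection levels of each cell differ by a factor of at most $\rho$, and let $p_e$ be the larger one. A solution of (1) is then feasible for the asymmetric problem, and $\rho$ times a solution of the asymmetric problem is feasible for (1). Theorem 3.2 therefore holds with an additional factor $\rho$.

## 4. Ramp networks, templates and their properties

### 4.1. Ramp networks

A *formula* consists of $M$ clauses. Each clause is an ordered triple of variables with values in $\{-1,1\}$, and repetitions are allowed. A clause is *violated* if its three values are equal. This is the not-all-equal satisfiability problem, from which the NP-hardness result of [5] is also derived. We need its gap version.

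**Theorem 4.1** (PCP theorem [1], in the bounded-occurrence form of [13]; see also [18])
There are constants $\gamma\in(0,1)$ and $d\in\mathbf N$ such that, among formulas in which each variable occupies at most $d$ positions, it is NP-hard to distinguish

- *yes-formulas*, for which some assignment violates no clause, from
- *no-formulas*, for which every assignment violates at least $\gamma M$ clauses.

The difficulty in obtaining large gaps is that safety gives only lower bounds on $|x_e|$. Our construction uses the following observation. Along a path of sensitive arcs, the direction can change only at a node that exchanges a large flow with the rest of the network. A path whose levels decrease slowly can thus pass the sign of a large flow on to a very small one.

Let $J$ be a positive integer, and let $\eta\le1/(2d)$ be a negative power of two. Divide each of the intervals $[\eta,2\eta],[2\eta,4\eta],\dots,[\frac12,1]$ into $J$ equal parts. The resulting points $\eta=\pi_0<\pi_1<\dots<\pi_L=1$ satisfy

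$$
L=J\log_2(1/\eta),\qquad\pi_i-\pi_{i-1}\le\pi_{i-1}/J.\tag{7}
$$

**Definition 4.2**
The *ramp network* of a formula has a root $r$ and further nodes called *ports*. Each port $v$ has a size $c_v$, and the ports are partitioned into *groups*. All arcs are sensitive.

(i) Each of the $3M$ positions has its own ports $v_0,v_1,\dots,v_L,v_*$. The *clause port* $v_0$ has size $\eta$. The *ramp port* $v_i$, $1\le i\le L$, has size $\pi_i-\pi_{i-1}$. The *exit port* $v_*$ has size $1$.

(ii) The ramp ports and the exit port of a position form a group, called a *tap*. The three clause ports of a clause also form a group.

(iii) Each position has arcs $v_i\to v_{i-1}$ of level $\pi_{i-1}$, for $1\le i\le L$.

(iv) The taps of each variable are ordered and joined by *links*, which are arcs of level $1$. The first link goes from $r$ to $v_L$ of the first tap. A link goes from $v_*$ of each tap to $v_L$ of the next. The last link goes from $v_*$ of the last tap to $r$.

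For a vector $\xi$ on these arcs, let $y_v$ be the inflow minus the outflow at port $v$. For a group $g$, put $Y_g=\sum_{v\in g}y_v$ and $C_g=\sum_{v\in g}c_v$. A tap has $C_g=2-\eta$ and a clause has $C_g=3\eta$. Hence $3\eta\le C_g<2$ and $\sum_gC_g=6M$.

**Lemma 4.3**
For a yes-formula there is a safe $\xi$ with $|\xi|\le2$ such that $|y_v|\le3c_v$ for every port and $Y_g=0$ for every group. In particular, flow is conserved at $r$.

*Proof*
Take an assignment that violates no clause. In each clause, put $\theta=\eta$ at the two positions with the same sign, and $\theta=2\eta$ at the third position.

Consider a variable of sign $\sigma$ whose positions have received $\theta_1,\dots,\theta_m$. For $1\le t\le m+1$ put $\lambda_t=2-\sum_{i<t}\theta_i$. Since $2d\eta\le1$, we have $1\le\lambda_t\le2$. Give the $t$-th link the value $\sigma\lambda_t$. At position $t$, give the arc entering $v_i$ the value

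$$
\sigma\Big(\frac{1-\pi_i}{1-\eta}\,\theta_t+\frac{\pi_i-\eta}{1-\eta}\,\lambda_t\Big),\qquad0\le i\le L.
$$

For $i=L$ this agrees with the link. Since $\theta_t\ge\eta$ and $\lambda_t\ge1$, its absolute value is at least $\pi_i$. So $\xi$ is safe, and $|\xi|\le 2$.

At a ramp port, $y_v=\sigma c_v(\lambda_t-\theta_t)/(1-\eta)$. At the exit port, $y_v=-\sigma(\lambda_t-\theta_t)$. At the clause port, $y_v=\sigma\theta_t$. Each has absolute value at most $3c_v$. The values sum to zero over each tap, and they sum to zero over each clause by the choice of $\theta$. □

**Definition 4.4**
A *defect* of $\xi$ is any of the following:

- (D1) a ramp port with $|y_v|\ge2\max\{Jc_v,\eta\}$;
- (D2) a clause port with $|y_v|\ge1$;
- (D3) a group with $|Y_g|\ge C_g/2$.

**Lemma 4.5**
For a no-formula, every safe $\xi$ has at least $\gamma M/d$ defects.

*Proof*
Assign to each variable the sign of its first link. Call a variable *clean* if none of its ports and none of its taps is a defect.

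Consider a position of a clean variable. If the arcs entering and leaving a ramp port $v_i$ had opposite signs, then $|y_{v_i}|\ge2\pi_{i-1}$. By (7) this would be a defect (D1). Hence $y_{v_0}$ has the sign of the link entering the tap. The values of the entering and leaving links satisfy

$$
|\xi_{\rm in}-\xi_{\rm out}|=|Y_g+y_{v_0}|<2,
$$

where $g$ is the tap. Both links have level $1$, so they have the same sign. By induction along the taps, every clause port of a clean variable of sign $\sigma$ satisfies $\sigma y_v\ge\eta$.

A violated clause whose variables are all clean therefore has $|Y_g|\ge3\eta=C_g$ and is itself a defect. Every other violated clause contains a variable with a defect. Each defect accounts in this way for at most $d$ clauses, and at least $\gamma M$ clauses are violated. □

### 4.2. Templates

For the $\ell_1$ norm we amplify the cost of defects by substituting a network into its own arcs. Such substitutions are familiar from metric embeddings [15, 17].

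**Definition 4.6**
A *template* $T$ is a directed graph whose nodes have heights in $[0,1]$, with a source $\bot$ at height $0$ and a sink $\top$ at height $1$. It has two kinds of arcs. *Sensitive arcs* have protection levels and join nodes of equal height. A *slot* $i$ rises by $\ell_i>0$ and has a size $c_i>0$. The numbers $\omega_i=c_i\ell_i$ are required to sum to $1$.

A *flow of value $F\in\mathbf R$* has net outflow $F$ at $\bot$ and is conserved at all nodes other than $\bot$ and $\top$. The *load* of slot $i$ is $F_i=x_i/c_i$. Multiplying the net inflow of each node by its height and summing gives

$$
\sum_i\omega_iF_i=F.\tag{8}
$$

Let $T^0$ be a single nonsensitive arc from $\bot$ to $\top$ of weight $1$. To obtain $T^k$, replace each slot $i$ of $T$ by a copy of $T^{k-1}$ whose levels are multiplied by $c_i$ and whose weights are multiplied by $\ell_i$. Sensitive arcs have weight zero; Section 5 explains how to make these weights positive. If $T$ has $m$ arcs, then $T^k$ has at most $m^k$.

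**Lemma 4.7**
Let $T$ be a template.

(a) Suppose that for every $F$ some safe flow of value $F$ in $T$ satisfies $\sum_i\omega_i(F_i-F)^2\le V$. Then $\mathrm{OPT}_1(T^k)\le\sqrt{kV}$.

(b) Let $J,\beta>0$ and $\varphi(D)=\min\{D^2,J|D|\}$. Suppose that every safe flow in $T$ whose value satisfies $|F|\le J$ has

$$
\Big(\sum_i\omega_i|F_i|-|F|\Big)+\frac1{4J}\sum_i\omega_i\,\varphi(F_i-F)\ge\beta.\tag{9}
$$

Then $\mathrm{OPT}_1(T^k)\ge\min\{J/2,\ k\beta/4\}$.

Both terms on the left of (9) are nonnegative, the first one by (8).

*Proof*
A safe flow in $T^k$ is the same as a safe flow in $T$ together with, for each slot $i$, $c_i$ times a safe flow of value $F_i$ in $T^{k-1}$. Its $\ell_1$ cost is the $\omega$-weighted average of the costs of these flows in $T^{k-1}$.

Given a safe circulation in $T^k$, descend through the $k$ levels, choosing slot $i$ with probability $\omega_i$ at each level. Let $Z_0=0$, and let $Z_t$ be the load chosen at level $t$, after rescaling as above. By (8) this sequence is a martingale, and the cost of the circulation is $\mathbf E|Z_k|$.

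For (a), use the assumed flows at every level. Martingale increments are orthogonal, so $\mathbf E|Z_k|\le(\mathbf EZ_k^2)^{1/2}\le\sqrt{kV}$.

For (b), let $h(z)=z^2/(4J)$ for $|z|\le2J$ and $h(z)=|z|-J$ otherwise. This function is convex and differentiable, and $0\le h(z)\le|z|$. If $|F|\le J$, then

$$
h(F+D)-h(F)-h'(F)D\ge\frac{\varphi(D)}{4J}.\tag{10}
$$

Indeed, equality holds for $|D|\le J$. On either side of zero, the left side divided by $|D|$ is nondecreasing in $|D|$ by convexity, which gives (10) for $|D|>J$.

Put $\Phi(z)=|z|+h(z)$, so that $\Phi(z)\le2|z|$. Given the first $t$ choices, the expectation of $\Phi(Z_{t+1})-\Phi(Z_t)$ is nonnegative by convexity. When $|Z_t|\le J$ it is at least $\beta$, by (8), (9) and (10).

If $\Pr(|Z_t|>J)\ge1/2$ for some $t<k$, then $\mathbf E|Z_k|\ge\mathbf E|Z_t|\ge J/2$. Otherwise $\mathbf E\,\Phi(Z_k)\ge k\beta/2$, and so $\mathbf E|Z_k|\ge k\beta/4$. □

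## 5. Lower bounds

The instances below are graphs whose sensitive arcs have weight zero. Two simple changes turn them into tables with positive weights.

First, each cheap solution or envelope that we exhibit has absolute value at most $2$ on the sensitive arcs. Giving these arcs the weight $2^{-q}/n$ adds at most $1$ to the $q$-th power of its norm, and it cannot decrease $\mathrm{OPT}_q$.

Second, take a row for each node and a column for each arc $e=(v,v')$. In that column only the cells in rows $v$ and $v'$ are adjustable. The column total forces their deviations to be $x_e$ and $-x_e$, and the row totals then express flow conservation. Give both cells the weight $w_e/2$ and any bound of $e$. If $e$ is sensitive, give its level to the first cell. This doubles $n$ and preserves $s$, $\mathrm{OPT}_q$ and $\mathrm{REL}_q$.

These changes affect only constants below, so all three theorems hold for two-way tables with positive weights. Since $s\le n$, they also hold with $s$ in place of $n$. The entries of the original table play no role in (1). They can be taken large enough that the cheap solutions give nonnegative tables.

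### 5.1. Lower bounds for $q\ge2$ and for bounded cells

**Theorem 5.1**
Fix $\varepsilon\in(0,\frac12)$.

(a) For each integer $q\ge2$, it is NP-hard to approximate $\mathrm{OPT}_q$ within a factor $n^{1-1/q-\varepsilon}$.

(b) Given bounds $b$, it is NP-hard to distinguish instances that have a safe circulation with $|x|\le b$ from instances that have none with $|x|\le n^{1-\varepsilon}b$.

*Proof*
Take the ramp network with $J\ge 2d$ a power of two and $\eta=1/J$. Add one node for each group. Join each port $v$ to the node of its group by a nonsensitive arc of weight $c_v^{-q}$. Circulations then correspond to vectors $\xi$ with $Y_g=0$ for all $g$, and the new arc at $v$ carries $y_v$. By (7), $n=O(MJ\log J)$.

For a yes-formula, Lemma 4.3 gives $\mathrm{OPT}_q\le3n^{1/q}$. For a no-formula, Lemma 4.5 shows that every safe circulation has a defect, which cannot be of type (D3). Each of the other two types gives a port with $|y_v|\ge Jc_v$. Hence $\mathrm{OPT}_q\ge J$.

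Fix a large integer $\nu$ and choose $M^\nu\le J<2M^\nu$. The reduction is polynomial, and $n\le J^{1+2/\nu}$ for large $M$. If $\nu$ is large enough, then $J\ge n^{1-\varepsilon/2}$, which proves (a).

For (b), use the bound $3c_v$ on the new arc at $v$ and the bound $2$ on each sensitive arc. The solution of Lemma 4.3 meets these bounds. For a no-formula, every safe circulation exceeds one of them by a factor of at least $J/3$. □

### 5.2. Lower bounds for $q=1$

**Theorem 5.2**
It is NP-hard to approximate $\mathrm{OPT}_1$ within any constant factor. Moreover, for $0<c<1/10$, no polynomial-time algorithm approximates it within $(\log n)^c$, unless every problem in NP can be solved in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

*Proof*
Let $G\ge2d$ be a power of two, and put

$$
\eta=1/G,\qquad J=G^2,\qquad\ell=1/G^2,\qquad k=G^5,\qquad C=6M.
$$

Place the ramp network at height $\frac12$ and divide its levels by $C$. For each group $g$ add nodes $g^-$ and $g^+$ at heights $(1-\ell)/2$ and $(1+\ell)/2$. Add the following slots:

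- *short slots* $g^-\to v$ and $v\to g^+$, of size $c_v/C$, for each $v\in g$;
- *long slots* $\bot\to g^-$ and $g^+\to\top$, of size $C_g/C$.

A short slot has $\omega=c_v\ell/(2C)$, and a long slot has $\omega=C_g(1-\ell)/(2C)$. These numbers total $\ell$ and $1-\ell$ respectively, so we obtain a template $T$.

Write the flow on the sensitive arcs as $\xi/C$. By conservation, the loads of the two short slots at $v$ differ by $y_v/c_v$. The loads of the two long slots of $g$ differ by $Y_g/C_g$.

*Yes-formulas.* Take $\xi$ from Lemma 4.3. For any $F$, give all long slots the load $F$. Give the lower and upper short slots at $v$ the loads $F-y_v/(2c_v)$ and $F+y_v/(2c_v)$. Since every $Y_g$ vanishes, this is a safe flow of value $F$. It satisfies $\sum_i\omega_i(F_i-F)^2\le\frac94\ell$. By Lemma 4.7(a),

$$
\mathrm{OPT}_1(T^k)\le\tfrac32\,G^{3/2}.\tag{11}
$$

*No-formulas.* Take any safe flow of value $F$. If two loads differ by $\Delta$, then one of them has a deviation $D=F_i-F$ with $|D|\ge|\Delta|/2$. Each defect therefore gives a slot with a large value of $\omega\varphi(D)$.

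- A defect (D1) gives a short slot with $|D|\ge|y_v|/(2c_v)\ge J$. Then
$$\omega\varphi(D)\ge\frac{c_v\ell}{2C}\cdot\frac{J|y_v|}{2c_v}\ge\frac1{2CG}.$$
- A defect (D2) gives a short slot with $|D|\ge G/2$. Since $G/2\le J$,
$$\omega\varphi(D)\ge\frac{\eta\ell}{2C}\cdot\frac{G^2}4=\frac1{8CG}.$$
- A defect (D3) gives a long slot with $|D|\ge1/4$. Since $\ell\le1/4$,
$$\omega\varphi(D)\ge\frac{3\eta(1-\ell)}{2C}\cdot\frac1{16}\ge\frac1{16CG}.$$

Distinct defects give distinct slots. By Lemma 4.5 and $C=6M$,

$$
\sum_i\omega_i\varphi(F_i-F)\ge\frac{\gamma}{96\,d\,G}.
$$

Thus (9) holds with $\beta=\gamma/(384\,d\,G^3)$, and Lemma 4.7(b) gives

$$
\mathrm{OPT}_1(T^k)\ge\frac{\gamma}{1536\,d}\,G^2.\tag{12}
$$

The ratio of (12) to (11) is $\Omega(\sqrt G)$. The template has $O(MG^2\log G)$ arcs, so $T^k$ can be constructed in time $2^{O(G^5\log(MG))}$. For constant $G$ this is polynomial in $M$, which proves the first claim.

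For the second claim, take $G=\Theta((\log M)^\nu)$ with $\nu$ fixed. The reduction is then quasi-polynomial, and $\log n=O(G^{5+1/\nu})$. The ratio is $\Omega\big((\log n)^{1/(10+2/\nu)}\big)$, and this exponent exceeds $c$ for large $\nu$. □

The last result needs no complexity assumption. It shows that protecting all cells with one table can cost almost $\log n$ times as much as protecting them one at a time. Hence the bound $\mathrm{OPT}_1=O(\log n)\,\mathrm{REL}_1$ is sharp up to a factor $O(\log\log n)$.

**Theorem 5.3**
There are feasible instances with arbitrarily large $n$ for which

$$
\mathrm{OPT}_1\ge\Omega\Big(\frac{\log n}{\log\log n}\Big)\,\mathrm{REL}_1.
$$

*Proof*
Let $J$ be a positive integer. Place a directed path $v_0\to v_1\to\dots\to v_{2J+1}$ of sensitive arcs of level $\frac12$ at height $\frac12$. Add lower slots $\bot\to v_i$ of size $1/(2J)$ for $1\le i\le2J$. Add two upper slots $v_0\to\top$ and $v_{2J+1}\to\top$ of size $\frac12$. This is a template $T$ with $4J+3$ arcs.

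We claim that $T^k$ has an envelope $u\le1$ of cost $1$ such that some flow of value $1$ satisfies $|x|\le u$. This is clear for $k=0$. For $k\ge1$, put $u=\frac12$ on the path, and use $c_i$ times the previous envelope in slot $i$. The cost is $\sum_i\omega_i=1$, and each slot can carry the load $1$ or $-1$ within $u$.

The flow with all loads equal to $1$ has value $1$, and its absolute value on the path is at most $\frac12$. The arcs of the path are protected by sending $\frac12$ around the cycle formed by the path and the two upper slots. All other sensitive arcs are protected by induction. This proves the claim, so $\mathrm{REL}_1(T^k)\le1$. The instance is feasible by Theorem 3.1.

Now take a safe flow in $T$ with $|F|\le J$. There are two cases.

Case I: All arcs of the path have the same sign. Then one upper load is at least $1$ and the other is at most $-1$. Their average is $F$, so the upper slots contribute at least $(|F|+1)/2$ to $\sum_i\omega_i|F_i|$. The lower slots contribute at least $|F|/2$. Hence the first term of (9) is at least $\frac12$.

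Case II: The sign changes at some $v_i$. Then the lower slot at $v_i$ carries a flow of absolute value at least $1$. Its load has absolute value at least $2J$ and so differs from $F$ by at least $J$. Since this slot has $\omega=1/(4J)$, the second term of (9) is at least $\frac1{16}$.

Lemma 4.7(b), with $\beta=\frac1{16}$ and $k=J$, gives $\mathrm{OPT}_1(T^J)\ge J/64$. Since $J\le n\le(4J+3)^J$, we have $J=\Omega(\log n/\log\log n)$. □

## 6. Concluding remarks

We have studied the step that precedes the use of an IPM in CTA, namely the choice of a direction for each sensitive cell. For weighted two-way tables with symmetric protection levels and no cell bounds, this choice can be made in polynomial time with a loss of $O(\log s)$ in the $\ell_1$ norm and $O(\sqrt s)$ in the $\ell_2$ norm. Neither factor depends on the size of the table. Unless P = NP, the exponent $\frac12$ cannot be lowered and the $\ell_1$ factor cannot be made constant. Worst-case guarantees thus favor the $\ell_1$ model.

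The Algorithm does not enforce cell bounds exactly, and in particular it does not guarantee a nonnegative table. For symmetric bounds, Theorem 5.1(b) shows that the exponent of its $O(n)$ excess is optimal unless P = NP. Our constants are large, and the factor $3$ of [5] is better in the special case treated there. We have not tested the method numerically.

The main question left open is the correct power of $\log s$ for the $\ell_1$ norm. Under the assumption of Theorem 5.2 it lies between $1/10$ and $1$. By Theorem 5.3, any exponent below $1$ requires a stronger lower bound than $\mathrm{REL}_1$. The case of strongly asymmetric protection levels also remains open.
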